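# Identifying graphs with few colors using persistent homology

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology (PH) on graphs is often computed from filtrations of vertex or edge colors, and its power for a given coloring is well understood. We ask how many colors it takes before the diagrams determine a graph up to isomorphism. For connected $n$-vertex graphs of bounded degree, we settle the worst case for the three descriptors studied by Immonen, Souza, and Garg. Edge-color PH needs $\Theta(n)$ colors, vertex-color PH needs $\Theta(\log n)$, and RePHINE needs only $\Theta(\sqrt{\log n})$. The logarithmic lower bound persists when vertex- and edge-color diagrams are used together. Without a degree bound, this worst-case advantage disappears: on trees, vertex-color PH and RePHINE both need $\Theta(n^{1/3})$ colors, and on almost all graphs every descriptor needs $n-O(\log n)$.

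## 1 Introduction

Persistent homology [1] records how components and cycles evolve along a growing sequence of spaces. In graph learning, the sequence typically comes from a learned function of the vertex features, or *colors*, and the resulting diagrams are passed to a classifier [2, 3]. What these diagrams reveal depends heavily on the colors. With one color, they give only the numbers of vertices, components, and cycles. With a different color on each vertex, they give the whole graph. How many colors does that really take, and does the answer depend on the descriptor?

Immonen et al. [4] characterize the pairs of colored graphs that vertex- and edge-color filtrations distinguish. They also introduce RePHINE and show, with a four-vertex example, that it is strictly stronger than both. Related work compares PH with the Weisfeiler-Leman hierarchy [5], strengthens it with spectra [6] or graph products [7], and generates graphs with a prescribed diagram [8]. Reconstruction from diagrams is known for embedded graphs and shapes [9, 10], where coordinates already tell all vertices apart. Auxiliary colors have been studied for message passing [11, 12]. For PH, we know of no earlier bound on the number of colors other than the trivial one, $n$.

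We determine this number up to constant factors in three settings (Table 1). Our colorings single out a graph among *all* colored graphs, with no promise about the degree or coloring of the competitor.

| Graphs on $n$ vertices | Edge-color PH | Vertex-color PH | RePHINE |
|---|---|---|---|
| Connected, bounded degree (worst case) | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta(\sqrt{\log n})$ |
| Trees (worst case) | $\Theta(n)$ | $\Theta(n^{1/3})$ | $\Theta(n^{1/3})$ |
| Almost all graphs | $n-O(\log n)$ | $n-O(\log n)$ | $n-O(\log n)$ |

*Table 1: Number of vertex colors needed to identify a graph.*

We make **three contributions**:

- **(Standard PH)** Logarithmically many colors let vertex-color PH identify any connected graph of bounded degree, and this is optimal (Theorems 1 and 2 treat vertex and edge colors).
- **(RePHINE)** On the same graphs, the optimal number for RePHINE is the square root of that, up to constants (Theorem 3).
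- **(Limits)** Both guarantees fail without a degree bound, already for trees (Theorems 4 and 5).

## 2 Preliminaries

Graphs are finite and simple, and $n\ge2$. A vertex coloring $c$ gives each edge $uv$ the color $\{c(u),c(v)\}$, as in [4, Section 3.3]. For a set $B$ of colors, $G[B]$ is the subgraph induced by the vertices with colors in $B$. The *star* of a vertex consists of its color and the set of its neighbors' colors.

**Color-based filtrations.** In a vertex-color filtration, vertex $u$ enters at time $f_v(c(u))$, and an edge enters with its later endpoint. In an edge-color filtration, all vertices are present from the start, and an edge of color $e$ enters at time $f_e(e)>0$. Following [4], 0-dimensional diagrams retain points of zero persistence, so they have one point per vertex.

**RePHINE.** Given both $f_v$ and $f_e$, run the edge-color filtration. Set $\alpha(u)=f_v(c(u))$, and let $\gamma(u)$ be the entry time of the first edge at $u$, or $\infty$ if there is none. Rank the vertices so that smaller $\alpha$ is better, breaking ties by $\gamma$ and then arbitrarily. A vertex dies at the first time $d\le\infty$ at which its component contains a better vertex. The diagram has a tuple $(0,d,\alpha,\gamma)$ for each vertex and a *missing hole* $(1,d,0,0)$ for each independent cycle created at time $d$. Therefore:

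> **(R)** The number of vertex tuples with given $(\alpha,\gamma)$ and $d>t$ equals the number of components at time $t$ whose best vertex has these values.

Definition 3 of [4] favors larger $\gamma$ in a tie, whereas its Algorithm 2 favors smaller $\gamma$. Our results hold under either rule.

**Definition 1 (Identifying colorings).** Fix one of the three descriptors. A coloring $c$ *identifies* $G$ if every colored graph that has the same diagrams as $(G,c)$, for all filter functions, has underlying graph isomorphic to $G$. We write $\mathrm{id}_v(G)$, $\mathrm{id}_e(G)$, and $\mathrm{id}_R(G)$ for the least number of colors in such a coloring, for vertex-color PH, edge-color PH, and RePHINE respectively.

By [4, Theorem 5], RePHINE distinguishes every pair that either of the other descriptors does. Thus $\mathrm{id}_R\le\min(\mathrm{id}_v,\mathrm{id}_e)$.

Our lower bounds allow arbitrary filter functions and diagrams in dimensions 0 and 1. Our upper bounds use only injective filter functions and dimension 0, and they recover the coloring as well as the graph.

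## 3 The number of colors for standard persistent homology

We treat vertex-color filtrations in Section 3.1 and edge-color filtrations in Section 3.2. All proofs are in Appendix A.

### 3.1 Vertex-color filtrations

#### What the diagrams reveal

Immonen et al. [4] show that the diagrams determine the component-wise colors of every $G[B]$. We need a slight extension. Write $\partial C$ for the set of vertices outside $C$ that have a neighbor in $C$.

**Lemma 1 (Diagrams reveal components and their boundaries).** The 0-dimensional vertex-color diagrams determine the number of vertices of each color. For every $B$, they also determine the multiset of pairs $(c(C),c(\partial C))$ over the components $C$ of $G[B]$. In particular, they determine whether the coloring is proper and, if it is, the multiset of stars.

Although $m$ colors can be ordered in $m!$ ways, the corresponding diagrams are highly redundant. This limits how many graphs they can identify.

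**Lemma 2 (Few colors identify few graphs).** At most $(n^2+1)^{3^m+2m^2}$ isomorphism classes of $n$-vertex graphs have $\mathrm{id}_v\le m$. The same bound holds for trees identified by vertex- and edge-color diagrams together. At most $(n^2+1)^{2^{5m^2}}$ classes have $\mathrm{id}_R\le m$.

#### Addresses from layered colorings

Let $G$ be connected with maximum degree at most $\Delta$, where $\Delta\ge3$. Fix a root and a breadth-first spanning tree. Set
$$p=\lceil\log_2 n\rceil,\qquad L=6p,\qquad \lambda(u)=\operatorname{depth}(u)\bmod L\in\{0,\dots,L-1\}.$$
We call $\lambda(u)$ the *layer* of $u$. Each vertex will also receive a *symbol* $s(u)$ from an alphabet of constant size. Its *label* is the pair $(\lambda(u),s(u))$.

We will recognize a vertex from the colors of its ancestors, much as shotgun assembly recognizes it from a labeled neighborhood [13]. The difficulty is that diagrams show only sets of colors. When we select the colors of two paths to test an edge between them, unrelated vertices with those colors can join the paths. The following notion controls this interference.

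**Definition 2 (Repetitive sets).** A nonempty vertex set $Z$ is *admissible* if it is connected, or if it is a disjoint union of two connected sets and $|Z|\ge p$. It is *repetitive* if it has at most two distinct labels in each layer and at most $6|Z|/7$ distinct labels overall.

**Lemma 3 (Repetitive sets can be avoided).** With $K=(64\Delta^2)^7$ symbols, there is an assignment $s$ under which no admissible set is repetitive.

The proof adapts the local-lemma argument for nonrepetitive colorings of Alon et al. [14]. Coloring by depth modulo a window length is familiar from centered colorings [15]. We fix such an $s$ from now on.

**Definition 3 (Layered coloring).** The *type* $\tau(u)$ of a vertex records:

- $s(u)$ and $\lambda(u)\bmod 3$;
- the symbol of the parent of $u$, or the fact that $u$ is the root;
- the set of pairs $(\operatorname{depth}(w)-\operatorname{depth}(u),\,s(w))$ over the neighbors $w$ of $u$;
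- whether $p$ divides $\lambda(u)$ and, if so, the quotient $\lambda(u)/p$.

The *layered coloring* is $\hat c(u)=(\tau(u),\lambda(u))$. Colors whose layer is divisible by $p$ are *markers*.

The number of types depends only on $\Delta$, so $\hat c$ uses $O_\Delta(\log n)$ colors. The color of a vertex lists its own label and those of its parent and neighbors. The root has a unique color, which is a marker.

For $\emptyset\ne Y\subseteq B$, let $N_G(B;Y)$ count the components of $G[B]$ that contain every color in $Y$. We call this query *simple* if at most one color in $Y$ is not a marker.

**Lemma 4 (Stars and simple queries determine the graph).** The coloring $\hat c$ is proper. If a colored graph $H$ has the same multiset of stars as $(G,\hat c)$ and the same answers to all simple queries, then $H\cong(G,\hat c)$.

By Lemma 1, vertex-color diagrams answer all queries. The restriction to simple ones will matter in Section 4.

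**Theorem 1 (Vertex-color PH needs logarithmically many colors).** Every connected $n$-vertex graph of maximum degree at most $\Delta$ has $\mathrm{id}_v=O_\Delta(\log n)$. Conversely, fix $\varepsilon>0$. All but a $2^{-\Omega(n)}$ fraction of the unlabeled $n$-vertex trees of maximum degree at most 3 need more than $(1-\varepsilon)\log_3 n$ colors, even if edge-color diagrams are supplied as well.

### 3.2 Edge-color filtrations

On a tree, each edge kills one component when it enters. Edge-color diagrams therefore see only the number of edges of each color, which has a drastic effect.

**Theorem 2 (Edge-color PH needs linearly many colors).** A coloring that identifies a tree through edge-color diagrams gives distinct colors to all non-leaf vertices. In particular, the $n$-vertex path has $\mathrm{id}_e\ge n-2$. Every connected $n$-vertex graph has $\mathrm{id}_e\le n$.

## 4 Going below logarithmically many colors

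With $m$ vertex colors there are about $m^2/2$ edge colors. Theorems 1 and 2 show that standard diagrams cannot exploit this larger palette on trees. RePHINE can exploit it on every connected graph of bounded degree.

The layer is the only part of $\hat c$ whose range grows with $n$. We split it between neighbors by the Chinese remainder theorem, as in secret sharing [16].

**Definition 4 (Compressed coloring).** Assign a different prime to each possible type $\tau$, and let $q_\tau$ be the least power of that prime with $q_\tau\ge\sqrt L$. The *compressed coloring* is
$$\check c(u)=\big(\tau(u),\ \lambda(u)\bmod q_{\tau(u)}\big).$$

The primes can be fixed in terms of $\Delta$ alone, so $\check c$ uses $O_\Delta(\sqrt{\log n})$ colors.

**Lemma 5 (Edge colors restore the layers).** The compressed color of an edge of $G$ determines the layered color of each of its endpoints.

An edge filter can thus select the edges of any subgraph $G[B]$ defined by layered colors. It remains to see which colors a component contains, and here the two extra entries of a RePHINE tuple play different roles. The entry $\alpha$ detects markers, which compression leaves intact. The entry $\gamma$ detects one further color through its incident edges. This is exactly what a simple query asks for.

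**Lemma 6 (RePHINE answers simple queries).** Suppose $H$ has the same RePHINE diagrams as $(G,\check c)$. Then decoding its edge colors gives $H$ a coloring with the same multiset of stars as $(G,\hat c)$ and the same answers to all simple queries.

**Theorem 3 (RePHINE needs quadratically fewer colors).** Every connected $n$-vertex graph of maximum degree at most $\Delta$ has $\mathrm{id}_R=O_\Delta(\sqrt{\log n})$. Conversely, all but a $2^{-\Omega(n)}$ fraction of the unlabeled $n$-vertex trees of maximum degree at most 3 have $\mathrm{id}_R>\frac13\sqrt{\log_2 n}$.

## 5 Graphs of unbounded degree

High degree creates an obstruction that all three descriptors share: they cannot tell how leaves of one color are distributed among similar vertices. For trees, this obstruction determines the worst case.

**Theorem 4 (Trees need the cube root of their size).** Every $n$-vertex tree has $\mathrm{id}_v=O(n^{1/3})$, and some $n$-vertex tree has $\mathrm{id}_R\ge\lfloor(n/2)^{1/3}\rfloor$.

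Dense graphs have a second obstruction. An edge can be moved within a two-colored component without changing any diagram.

**Theorem 5 (Most graphs need almost injective colorings).** With probability tending to one, a uniformly random graph on $n$ labeled vertices has $\mathrm{id}_R>n-2\lceil65\ln n\rceil$.

In contrast, color refinement identifies almost all graphs starting from a single color [17].

## 6 Conclusion and Limitations

Counting colors gives a quantitative comparison of topological descriptors. On connected graphs of bounded degree, it separates edge-color PH, vertex-color PH, and RePHINE by unbounded factors, with matching upper and lower bounds for each.

The results are asymptotic, and our constants grow quickly with $\Delta$. The colorings are tailored to the graph and break its symmetries. One obtains an isomorphism invariant by collecting the diagrams over all colorings from the palette, but we do not show that training finds a good coloring. We leave open the leading constants, disconnected graphs of bounded degree, and whether $O(n^{1/3})$ colors suffice for planar graphs.

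## References

1. H. Edelsbrunner, D. Letscher, A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.*, 2002.
2. C. Hofer, F. Graf, B. Rieck, M. Niethammer, R. Kwitt. Graph filtration learning. *ICML*, 2020.
3. M. Horn et al. Topological graph neural networks. *ICLR*, 2022.
4. J. Immonen, A. H. Souza, V. Garg. Going beyond persistent homology using persistent homology. *NeurIPS*, 2023.
5. R. Ballester, B. Rieck. On the expressivity of persistent homology in graph learning. arXiv:2302.09826.
6. M. Ji, A. H. Souza, V. Garg. Graph persistence goes spectral. *NeurIPS*, 2025.
7. M. Ji, A. H. Souza, V. Garg. On topological descriptors for graph products. *NeurIPS*, 2025.
8. M. Ji, I. Roy, V. Garg. Exact topological compliance: Generating persistence-equivalent graphs. arXiv:2610.18856.
9. R. L. Belton et al. Reconstructing embedded graphs from persistence diagrams. arXiv:1912.08913.
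10. J. Curry, S. Mukherjee, K. Turner. How many directions determine a shape and other sufficiency results for two topological transforms. arXiv:1805.09782.
11. G. Dasoulas, L. Dos Santos, K. Scaman, A. Virmaux. Coloring graph neural networks for node disambiguation. *IJCAI*, 2020.
12. R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
13. E. Mossel, N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Netw. Sci. Eng.*, 2019.
14. N. Alon, J. Grytczuk, M. Hałuszczak, O. Riordan. Nonrepetitive colorings of graphs. *Random Structures Algorithms*, 2002.
15. M. Dębski, S. Felsner, P. Micek, F. Schröder. Improved bounds for centered colorings. *Advances in Combinatorics*, 2021.
16. M. Mignotte. How to share a secret. *Cryptography*, LNCS 149, 1983.
17. L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 1980.
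18. N. Alon, J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
19. R. Otter. The number of trees. *Ann. of Math.*, 1948.
20. S. Alstrup, S. Dahlgaard, M. B. T. Knudsen. Optimal induced universal graphs and adjacency labeling for trees. *J. ACM*, 2017.

## Appendix A: Proofs

### A.1 Proof of Lemma 1: Diagrams reveal components and their boundaries

Birth times give the color counts. For $A\subseteq B$, order the colors with $A$ first and $B\setminus A$ next. The points born during $A$ and alive at the end of $B$ count the components of $G[B]$ that meet $A$. By inclusion-exclusion over $A$, we obtain the number of components of $G[B]$ with any given color set $S$.

These are exactly the components $C$ of $G[S]$ with $c(C)=S$ and $c(\partial C)\cap B=\emptyset$. Inclusion-exclusion over $B\supseteq S$ gives their number for each value of $c(\partial C)$.

The coloring is proper if and only if each $G[\{x\}]$ has as many components as vertices. In that case, the pairs for $B=\{x\}$ are the stars of color $x$. ∎

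### A.2 Proof of Lemma 2: Few colors identify few graphs

Use the palette $\{1,\dots,m\}$, which has $M=m(m+1)/2$ edge colors. We give a list of integers in $[0,n^2]$ that determines all diagrams. Non-isomorphic graphs with identifying colorings must have different lists, so it suffices to bound the length of the list.

For vertex-color PH, list the number of vertices and edges of each color. Also list, for all $A\subseteq B$, the number of components of $G[B]$ meeting $A$. These give the births and persistent Betti numbers in dimension 0. Euler's formula then gives the births of cycles, which never die. The list has at most $3^m+2m^2$ entries. For a tree, it also determines the edge-color diagrams.

For RePHINE, let $\alpha$ be a value of $f_v$, and let $\gamma$ be a value of $f_e$ or $\infty$. The count in (R) depends on the filters only through the sets
$$\{f_v<\alpha\},\quad\{f_v=\alpha\},\quad\{f_e<\gamma\},\quad\{f_e=\gamma\},\quad\{f_e\le t\}.$$
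These sets have at most $3^m6^M$ joint values. List the corresponding counts, together with the $M$ edge counts, which recover the missing holes by Euler's formula. The length is at most $3^m6^M+M\le2^{5m^2}$. ∎

### A.3 Proof of Lemma 3: Repetitive sets can be avoided

We use the local lemma [18, Lemma 5.1.1]. Suppose finitely many events $A_i$ depend on independent variables, and numbers $x_i\in[0,1)$ satisfy $\Pr A_i\le x_i\prod_j(1-x_j)$, where $j$ ranges over the other events sharing a variable with $A_i$. Then all the events can be avoided.

Choose the symbols independently and uniformly, and let $Z$ be admissible of size $z$. If $Z$ is repetitive, its labels partition it into at most $6z/7$ classes, with at most two per layer. There are at most $2^z$ such partitions. For each one, the symbols are constant on all classes with probability at most $K^{-z/7}$. Hence
$$\Pr[Z\text{ is repetitive}]\le 2^zK^{-z/7}=(32\Delta^2)^{-z}.$$

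A vertex lies in at most $\Delta^{2z}$ connected sets of size $z$, since each is traced by a walk of length $2(z-1)$. For a set with two parts, we also choose the size of the first part and a vertex of the second. Such sets have $n\le2^p\le2^z$. Altogether, a vertex lies in at most $z2^z\Delta^{2z}\le(4\Delta^2)^z$ admissible sets of size $z$.

Put $x_Z=(16\Delta^2)^{-|Z|}$. The weights of the sets containing a given vertex sum to at most $\sum_{z\ge1}4^{-z}=1/3$. Therefore
$$x_Z\prod_{Z'\cap Z\ne\emptyset}(1-x_{Z'})\ge(16\Delta^2)^{-z}(2/3)^z\ge(32\Delta^2)^{-z},$$
and the local lemma applies. ∎

### A.4 Proof of Lemma 4: Stars and simple queries determine the graph

Write $u_1=u,u_2,u_3,\dots$ for the ancestors of $u$. All ancestor lists stop if they reach the root. The *address* of $u$ is the sequence of colors of its first $p$ ancestors.

**Step 1: Two properties of $G$.**

*(a) Distinct vertices at distance at most two have different labels.* Otherwise, a shortest path between them would be repetitive. In particular, $\hat c$ is proper.

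*(b) Distinct vertices have different addresses.* Suppose $u$ and $u'$ have the same address. If their lists of $p$ ancestors meet, they meet at the same index, because the layers agree and $p<L$. Descending from that vertex and applying (a) gives $u=u'$. If the lists are disjoint, neither contains the uniquely colored root. Their union then has $2p$ vertices and $p$ labels, one per layer. It is admissible and repetitive, a contradiction.

**Step 2: The local structure of $H$.** The stars show that $H$ has the same color counts as $G$ and is properly colored.

For colors $x\ne y$, property (a) implies that $N_G(\{x,y\};\{y\})$ is the number of vertices of color $y$. This query is simple, so the same holds in $H$. Thus no vertex of $H$ has two neighbors of the same color.

Every star of $H$ occurs in $G$. It follows that each vertex of $H$ has exactly one neighbor with each label listed in its color, and no other neighbors. Parents, ancestors, and addresses are therefore defined in $H$ too.

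We will use the following observation in both graphs. If $B$ has one color in each of fewer than $L$ consecutive layers, then each component of the subgraph induced by $B$ is a path through consecutive layers. Indeed, a vertex has at most one neighbor in each adjacent layer and none in its own. If $B$ consists of the colors of an ancestor list, these paths follow parents.

**Step 3: Recovering the spanning tree.** For $u\in V(G)$, follow its ancestors to the first $u_k$ with $k\ge p+1$ whose color is a marker, or to the root if that comes sooner. Then $k\le2p$. Let $B=\hat c(\{u_1,\dots,u_k\})$ and $Y=\{\hat c(u_1),\hat c(u_k)\}$.

This query is simple, so $N_H(B;Y)=N_G(B;Y)\ge1$. By the observation, some vertex $\varphi(u)$ of $H$ has ancestors with the colors of $u_1,\dots,u_k$.

The map $\varphi$ preserves addresses. It is injective by (b), hence bijective, and so addresses are distinct in $H$. If $u$ is not the root, the parent of $\varphi(u)$ has the address of $u_2$ and must be $\varphi(u_2)$.

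We may now assume that $G$ and $H$ have the same vertices, colors, and spanning tree. Their degrees agree by Step 2, so it remains to show $E(H)\subseteq E(G)$.

**Step 4: Testing a false edge.** Suppose $uw\in E(H)\setminus E(G)$. The color of $u$ lists the label of $w$, so $u$ has a neighbor $v\ne w$ in $G$ with that label.

Let $U_i$ and $W_i$ be the sets of the first $i$ ancestors of $u$ and $w$. Put $U=U_{3p+1}$ and $J=|W_p|$. For $1\le j\le J$, let $B_j=\hat c(U\cup W_j)$, and let $C_j$ be the component of $G[B_j]$ containing $u$.

Measure layers by their offset from $\lambda(u)$. Then $u_i$ has offset $1-i$, and the offsets of $W_j$ lie in $[-j,1]$. All colors of $B_j$ have offsets in $[-3p,1]$. This interval has fewer than $L$ elements, so paths in $G[B_j]$ cannot wrap around modulo $L$.

*Claim: $C_j$ contains every color of $W_j$.*

We first find a set $Y$ of markers such that $C_j$ is the only component of $G[B_j]$ containing all of $Y$. If $U$ contains the root, take its color. Otherwise, choose $a\in[p+2,2p+1]$ such that $\hat c(u_a)$ is a marker, and put $Y=\{\hat c(u_a),\hat c(u_{a+p})\}$.

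A component containing both colors contains a path between them that stays within the layers from one to the other. In those layers, $B_j$ has only the colors of $U$. By the observation, the path starts at a vertex with the address of $u_a$. That vertex is $u_a$ by (b), so the component is $C_j$.

In $H$, the set $U\cup W_j$ is connected. For each color $x$ of $W_j$, the simple query $(B_j;Y\cup\{x\})$ thus has a positive answer in $H$, and hence in $G$. This proves the claim.

Next, delete from $C_j$ the colors $\hat c(u_i)$ with $i\ge j+3$, in decreasing order of $i$. When its turn comes, a vertex of color $\hat c(u_i)$ can only have neighbors of color $\hat c(u_{i-1})$. It has at most one, so the deletion preserves connectivity. What remains is the component $Z_j$ of $u$ in $G[\hat c(U_{j+2}\cup W_j)]$. We have:

- $Z_j$ contains every color of $W_j$, and $Z_1\subseteq Z_2\subseteq\cdots\subseteq Z_J$;
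- $Z_j$ has at most $2j+2$ labels, with at most two per layer;
- either $W_j\subseteq Z_j$ or $W_j\cap Z_j=\emptyset$, because $W_j$ is connected.

**Step 5: Finding a repetitive set.** The *excess* of a set is its size minus its number of labels. A set with at most two labels per layer is repetitive if its number of labels is at most six times its excess.

*Case 1: $w\notin Z_J$.* Then $W_J$ is disjoint from $Z_J$, although all its colors occur there. So $W_J$ does not contain the root, and $J=p$. The set $Z_p\cup W_p$ is admissible. It has at most $2p+2$ labels and excess at least $p$, so it is repetitive.

*Case 2: $w\in Z_J$.* Let $j$ be least with $w\in Z_j$, and consider the connected set $Z_j\cup\{v\}$, which has the same labels as $Z_j$. Its excess is at least one, since $v$ and $w$ share a label. If $j\ge2$, it contains the disjoint sets $Z_{j-1}$ and $W_{j-1}$, which share $j-1$ labels. Its excess is therefore at least $\max(1,j-1)$. Since $2j+2\le6\max(1,j-1)$, it is repetitive.

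Both cases contradict the choice of $s$. ∎

### A.5 Proof of Theorem 1: Vertex-color PH needs logarithmically many colors

By Lemma 1, a graph with the same diagrams as $(G,\hat c)$ satisfies the hypotheses of Lemma 4. This gives the upper bound.

There are $2^{\Omega(n)}$ unlabeled trees of maximum degree at most 3 [19]. For $m\le(1-\varepsilon)\log_3n$, Lemma 2 shows that only $2^{o(n)}$ of them can be identified. ∎

### A.6 Proof of Theorem 2: Edge-color PH needs linearly many colors

Suppose distinct non-leaves $u,u'$ of a tree share a color, with $\deg u\le\deg u'$. Choose a neighbor $z$ of $u$ that is not on the path to $u'$, and replace $uz$ by $u'z$. The result is a tree with the same edge-color counts, hence the same diagrams. Its sum of squared degrees is larger, so the trees are not isomorphic.

For the upper bound, color a connected graph injectively. Placing an edge color first in a filtration reveals whether it occurs. A competitor thus has the same set of edge colors, and so uses all $n$ vertex colors. It also has $n$ vertices, so it is the same graph. ∎

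### A.7 Proof of Lemma 5: Edge colors restore the layers

Let $uv$ be an edge. Since $3\mid L$, the types reveal $\delta=\operatorname{depth}(v)-\operatorname{depth}(u)\in\{-1,0,1\}$. The two types differ: if $\delta\neq0$, the layers differ modulo 3, and if $\delta=0$, the symbols differ by property (a) in Section A.4.

If either layer is divisible by $p$, the type gives that layer, and $\delta$ gives the other. Otherwise neither layer is 0, so $\lambda(v)=\lambda(u)+\delta$ as integers. We then know $\lambda(u)$ modulo two coprime numbers whose product is at least $L$, which determines it. ∎

### A.8 Proof of Lemma 6: RePHINE answers simple queries

**Stars.** Order a set $F$ of edge colors first. The entries $(\alpha,\gamma)$ give the number of vertices of each color with no incident edge colored in $F$. By inclusion-exclusion over $F$, the graphs $H$ and $(G,\check c)$ have the same multiset of stars.

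Each vertex of $H$ therefore has the star of some vertex $u$ of $G$. It has at least one incident edge, and all its incident edges decode its layered color as $\hat c(u)$. Give it this color. Under the new coloring, its star is that of $u$ in $(G,\hat c)$, so the multisets of stars still agree.

**Queries.** Consider a simple query $(B;Y)$, and write $Y=Y_0\cup\{x\}$, where $Y_0$ consists of markers and $x\notin Y_0$. The following computation applies to both graphs. Single-vertex components are counted from the stars, so we count those that contain an edge.

Let $F$ be the set of edge colors whose two decoded endpoints lie in $B$. Let $F_x\subseteq F$ consist of those with an endpoint decoded as $x$, and let $a$ be the compression of $x$. The compression of a marker is shared by no other layered color. We can thus regard $Y_0$ as a set of compressed colors, and it does not contain $a$.

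Fix $A\subseteq Y_0$. Let $f_v$ order $A$ first and $a$ next. Let $f_e$ order $F$ first, ending at time $t$. Place $F_x$ at the start of $F$ if ties favor smaller $\gamma$, and at the end of $F$ otherwise.

At time $t$, the components containing an edge are exactly the components of the subgraph induced by $B$ that contain an edge. Consider a vertex of compressed color $a$ in one of them. If its layered color is $x$, all its $F$-edges are colored in $F_x$. Otherwise none is. Among these vertices, those of layered color $x$ consequently win ties, and they are recognized by $\gamma\in f_e(F_x)$.

Hence the best vertex of such a component has $\alpha=f_v(a)$ and $\gamma\in f_e(F_x)$ exactly when the component contains $x$ and avoids $A$. Vertices still isolated at time $t$ have $\gamma>t$ and do not contribute. By (R), the diagram gives the number of these components. Inclusion-exclusion over $A\subseteq Y_0$ gives the number containing all of $Y$. ∎

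### A.9 Proof of Theorem 3: RePHINE needs quadratically fewer colors

Lemmas 6 and 4 show that $\check c$ identifies $G$. If $m\le\frac13\sqrt{\log_2n}$, then $2^{5m^2}\le n^{5/9}$. By Lemma 2, only $2^{o(n)}$ of the $2^{\Omega(n)}$ trees of maximum degree at most 3 have $\mathrm{id}_R\le m$. ∎

### A.10 Proof of Theorem 4: Trees need the cube root of their size

**Lower bound.** Put $d=\lfloor(n/2)^{1/3}\rfloor$. Take a path on $n-d^3$ vertices, choose $d^2$ of them as hubs, and attach $d$ leaves to each hub.

With fewer than $d$ colors, each hub has a repeated leaf color. There are fewer than $d^2$ ordered color pairs, so two hubs $u,u'$ share both their own color and a repeated leaf color. Assume $\deg u\le\deg u'$, and move one such leaf from $u$ to $u'$. The sum of squared degrees increases.

In both trees, the moved leaf has a sibling leaf of the same color. Rank it just below that sibling. It dies when its edge enters and affects no other tuple. The RePHINE diagrams therefore agree.

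**Upper bound: the coloring.** Root the tree $G$ and put $k=\lceil n^{1/3}\rceil$. Working upward, select a vertex whenever its remaining subtree has more than $k$ vertices, and remove that subtree. Add the root to the selected vertices and close under lowest common ancestors. The resulting set $S$ has at most $2k^2$ vertices, each of which has a child.

Call the components of $G-S$ *pieces*. A piece has at most $k$ vertices. By the closure, at most one vertex of $S$ has its parent in a given piece. The *tags* of $v\in S$ are its children outside $S$ or, if there are none, one arbitrary child. The only tag in a piece is thus its top vertex. The *level* of a vertex is the number of vertices of $S$ on its path to the root, endpoints included.

Each color records depth and level modulo 4. It also records whether the vertex is the root, is in $S$, is a tag, or has a tag as its parent. Finally, it records a number, chosen as follows.

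- *Vertices of $S$ and tags.* All tags of $v$ get the same number, and the pairs (number of $v$, number of its tags) are distinct over $v\in S$. To achieve this, work downward and allow each number on at most $k$ vertices of $S$. At most $2k$ numbers are ever exhausted, and distinctness forbids at most $k-1$ more. So $3k$ numbers suffice.
- *Other vertices.* By [20], some graph on $O(k)$ vertices contains every forest on at most $k$ vertices as an induced subgraph. Embed each piece minus its top in this graph, and number the vertices by their images.

This is a proper coloring $c$ with $O(k)$ colors. Write $x_v$ for the color of the tags of $v$.

**Upper bound: reconstruction.** Let $H$ have the same diagrams. By Lemma 1, it has the same stars, and counting components gives:

> $(*)$ If $A\subseteq B$ and no component of $G[B]$ has two vertices colored in $A$, then the same holds in $H[B]$.

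*Parents.* Apply $(*)$ to two consecutive depth classes. Together with the stars, it shows that every non-root vertex of $H$ has exactly one neighbor in the preceding class, which we call its parent. Every edge joins a vertex to its parent. Define $S$, tags, and pieces in $H$ through the colors.

The pair $(c(v),x_v)$ occurs in exactly one star. This identifies $S$ in the two graphs, and each $v\in S$ has the same star in both. The parent of a tag is then determined by the colors of the tag and its parent.

*Pieces.* By Lemma 1 and $(*)$, each piece of $H$ has the color set of some piece $P$ of $G$, with no repeated color. Its edges use color pairs that occur in $G$. They therefore join either adjacent numbers of the universal graph, or the top and a vertex whose parent is a tag. In both cases they are edges of $P$. Being connected, the piece is a copy of $P$.

Apply $(*)$ also to the piece colors of level $h$ together with the $S$-colors of level $h+1$. It shows that each piece of $H$ has at most one child in $S$.

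It remains to check the attachments.

*Case 1: $v\in S$ has parent $u\in S$ in $G$.* If $v$ is a tag, its star determines its parent in $H$. Otherwise, let $B=\{c(u),x_u,c(v),x_v\}$. Some component of $H[B]$ has all four colors. Since parents are unique, at most one of its vertices has no parent within it. By the depth classes, this is its only vertex of color $c(u)$. That vertex has a child of color $x_u$, so it is $u$. A vertex of color $x_v$ in the component has a non-tag parent, which must have color $c(v)$ and so be $v$. Thus $v$ is a child of $u$ in $H$.

*Case 2: $v\in S$ has its parent in a piece $P$ of level $h$.* In $H$, its parent has the same color and lies in some piece $P'$. Let $B$ consist of $c(v)$, $x_v$, and all piece colors of level $h$. In either graph, the levels show that an $x_v$-colored vertex can have no neighbor colored in $B$ other than $v$. So only one component contains both $c(v)$ and $x_v$. It consists of $v$, its tags, and the piece above it.

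By Lemma 1, this component has the same colors and boundary colors in both graphs. The former show that $P'$ is a copy of $P$. Among the latter, the only $S$-color of level $h$ belongs to the parent of the top of the piece. Hence $P$ and $P'$ hang from the same vertex of $S$.

*Case 3: pieces with no child in $S$.* These are the pieces with exactly one boundary color. Lemma 1 matches them across the two graphs, preserving color sets and boundary colors. These data determine both the piece and the vertex from which it hangs.

The three cases give a bijection that preserves colors and parents, so $H\cong G$. ∎

### A.11 Proof of Theorem 5: Most graphs need almost injective colorings

Put $k=\lceil65\ln n\rceil$, and fix $k$ disjoint ordered pairs of vertices $(u_i,u_i')$. Call indices $i<j$ *good* if $u_iu_j$ is absent while $u_iu_j'$, $u_i'u_j$, and $u_i'u_j'$ are present. These events are independent and have probability $1/16$. The probability that some choice of $k$ pairs has no good indices is at most
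$$n^{2k}e^{-k(k-1)/32}=o(1).$$

Suppose every choice has good indices, and consider a coloring with at most $n-2k$ colors. It has $k$ disjoint pairs of equally colored vertices. Order each pair so that $\deg u_i\ge\deg u_i'$. For good $i<j$, replace the edge $u_iu_j'$ by $u_iu_j$.

The new edge has the same color as the old one, and edges of that color still connect all four vertices. The move thus preserves the edge-color counts, the components at every filtration step, and every $\alpha$ and $\gamma$. All RePHINE diagrams are unchanged. The sum of squared degrees increases, so the new graph is not isomorphic to the old one. ∎
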